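# Sharp oscillation bounds for proximal methods in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal methods of Bonnel, Iusem and Svaiter for a proper, $C$-convex and positively lower semicontinuous map from a Hilbert space to a Banach space, ordered by a closed, convex and pointed cone $C$ with nonempty interior. When the initial section is $C$-complete, the iterates are known to converge weakly to a weakly efficient point. Under the same assumptions we prove a quantitative form of this theorem. If $\delta$ is the diameter of the set of iterates, then their displacements along any fixed direction, over any $N$ nonoverlapping ranges of iterations, add up to at most $\delta\sqrt{2N-1}$ in absolute value. Hence every coordinate has at most $2\delta^2/\varepsilon^2$ oscillations of size $\varepsilon$, and finite $p$-variation for all $p>2$. In $\ell^2$, already for scalar objectives, the constants $\sqrt{2N-1}$ and $2$ are optimal and the $2$-variation can be infinite. The bounds hold for the exact method, and for the inexact one with any relative tolerance $\sigma\le1$. For each $\sigma>1$ weak convergence can fail.

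## 1 Introduction

Let $X$ be a Hilbert space, and let $Y$ be a Banach space ordered by a closed, convex and pointed cone $C$ with nonempty interior. A point $a\in X$ is weakly efficient for $F:X\to Y$ if $F(a)-F(x)\notin\operatorname{int}(C)$ for all $x\in X$. This paper is concerned with how much the iterates of a proximal method can oscillate on their way to such a point.

We begin with the scalar case. For a proper, convex and lower semicontinuous $f$, the proximal point method is
$$x_{n+1}=\operatorname{argmin}_{x\in X}\Big\{f(x)+\frac{\alpha_n}{2}\|x-x_n\|^2\Big\}.\tag{1}$$
If $f$ has minimizers, then $\{x_n\}$ converges weakly to one of them when $\{\alpha_n\}$ is bounded [20], and more generally when $\sum_n1/\alpha_n=\infty$ [5]. The convergence need not be strong [11].

Bonnel, Iusem and Svaiter [4] extended (1) to vector optimization, in an exact version and in an inexact one with relative tolerance $\sigma<1$. Their main theorem states that both converge weakly to a weakly efficient point, provided that $F$ is proper, $C$-convex and positively lower semicontinuous, the initial section is $C$-complete and $\{\alpha_n\}$ is bounded. Later work treated other error criteria and hybrid schemes [6, 7], quasiconvex objectives [1], Hadamard manifolds [3] and pseudoconvex objectives in Hilbert spaces [2]. In the absence of growth conditions, the convergence of the iterates obtained in these papers is a qualitative statement. The rates known for related methods, such as those of [21] in the convex case, concern merit functions.

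In fact, the iterates admit no uniform rate: take $f(x)=c|x|$ and $x_0=1$, and let $c\to0$. One can still ask how many times they move by a given amount. For martingales and ergodic averages, the corresponding question is answered by the jump and variation inequalities of [16] and [14].

For proximal methods, the closest results that we know require finite dimension or compactness. Sequences generated by (1) are self-contracted [8], in the terminology of [9], and bounded self-contracted curves in $\mathbb R^d$ have finite length [18, 8]. The bounds obtained there grow at least exponentially with $d$ (see also [12]), and by [11] the length can be infinite in $\ell^2$. For Fejér monotone sequences in compact sets, rates of metastability are given in [15].

We will prove a bound which needs no compactness. Let $\{x_n\}$ be generated by either method of [4], under the assumptions of that paper, and let $\delta$ be its diameter. Then, for every unit vector $v$ and all indices $n_1<m_1\le n_2<m_2\le\dots\le n_N<m_N$,
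$$\sum_{k=1}^N|\langle x_{m_k}-x_{n_k},v\rangle|\le\delta\sqrt{2N-1}.\tag{2}$$
The spaces, the cone, the map and the parameters enter only through $\delta$. Weak convergence follows at once from (2), which also bounds the number of oscillations and the $p$-variation, $p>2$, of $\langle x_n,v\rangle$. We prove (2) with an arbitrary bounded operator in place of $\langle\cdot,v\rangle$. In $\mathbb R^d$ this bounds the number of oscillations of size $\varepsilon$ in norm by $2d\delta^2/\varepsilon^2$, which is linear in the dimension. To our knowledge these results are new even for (1).

We also establish a converse. Up to an arbitrarily small perturbation in a larger Hilbert space, every bounded self-contracted sequence is a subsequence of one generated by (1). We deduce that in $\ell^2$ the constant in (2) is optimal for every $N$, and that the restriction $p>2$ cannot be removed.

Section 2 fixes the notation. Sections 3 and 4 treat the exact and the inexact method. Section 5 contains the converse and the optimality statements, and Section 6 some closing remarks.

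## 2 Problem statement and notation

All spaces are real. We write $y\preceq_Cy'$ if $y'-y\in C$, and $y\prec_Cy'$ if $y'-y\in\operatorname{int}(C)$. Let
$$C^+=\{z\in Y^*:\langle y,z\rangle\ge0\ \ \forall y\in C\}.$$
As in [4], we adjoin to $Y$ an element $+\infty_C$, strictly larger than every $y\in Y$, and put $\langle+\infty_C,z\rangle=+\infty$ for $z\in C^+\setminus\{0\}$.

We consider maps $F:X\to Y\cup\{+\infty_C\}$. Such a map is *proper* if the set $\operatorname{dom}(F)$ where it is finite is nonempty. It is *$C$-convex* if
$$F(tx+(1-t)x')\preceq_CtF(x)+(1-t)F(x')$$
for all $x,x'\in\operatorname{dom}(F)$ and $t\in[0,1]$. It is *positively lower semicontinuous* if $\langle F(\cdot),z\rangle$ is lower semicontinuous for all $z\in C^+\setminus\{0\}$. Under the last two properties each set $\{x:F(x)\preceq_Cy\}$, $y\in Y$, is closed and convex, being an intersection of sublevel sets of these scalar functions.

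A point $a\in S$ is *weakly efficient* for a map $G$ on a set $S$ if no $x\in S$ satisfies $G(x)\prec_CG(a)$. Problem (VOP) consists of finding a weakly efficient point for $F$ on $X$. We will use the standard scalarization theorem (see [17] and [4, Theorem 1]).

**Theorem 1.** *Let $S\subset X$ be convex and $G:S\to Y$ be $C$-convex. A point is weakly efficient for $G$ on $S$ if and only if it minimizes $\langle G(\cdot),z\rangle$ on $S$ for some $z\in C^+\setminus\{0\}$.*

Let $\{x_n\}_{n\ge0}$ be a sequence in a Hilbert space. Its *diameter* is $\sup_{n,m}\|x_n-x_m\|$. It is *self-contracted* if
$$\|x_{n+1}-x_m\|\le\|x_n-x_m\|\qquad\text{whenever }n<m.$$
A *system of $N$ increments* is a family
$$D_k=x_{m_k}-x_{n_k}\quad(1\le k\le N),\qquad n_1<m_1\le n_2<m_2\le\dots\le n_N<m_N.$$
Each range $[n_k,m_k]$ may contain any number of iterations.

Let $K$ be a bounded linear operator from $X$ to a Hilbert space. For $\varepsilon>0$, the *number of $\varepsilon$-oscillations* $J_\varepsilon(K)$ is the supremum of those $N\ge0$ for which some system of $N$ increments satisfies $\|KD_k\|\ge\varepsilon$ for all $k$. We denote the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$ and put
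$$\kappa_N(K)=\sup\{\|K|_M\|_{HS}:\ M\text{ a subspace of }X,\ \dim M\le N\}.$$
If $K=\langle\cdot,v\rangle$, then $\kappa_N(K)=\|K\|_{HS}=\|v\|$, and we write $J_\varepsilon(v)$. If $K$ is compact, then $\kappa_N(K)^2$ is the sum of the squares of its $N$ largest singular values, so that $\kappa_N(K)^2/N\to0$.

## 3 The exact proximal algorithm

Algorithm **ALG1** of [4] uses positive numbers $\alpha_n$ and unit vectors $e_n\in\operatorname{int}(C)$. We do not require $\{\alpha_n\}$ to be bounded. Put $\Omega_n=\{x\in X:F(x)\preceq_CF(x_n)\}$.

**Initialization:** Take $x_0\in\operatorname{dom}(F)$.

**Stopping rule:** If $x_n$ solves (VOP), all later iterates equal $x_n$.

**Iterative step:** Otherwise, $x_{n+1}$ is any weakly efficient point on $\Omega_n$ of the map
$$x\mapsto F(x)+\frac{\alpha_n}{2}\|x-x_n\|^2e_n.\tag{3}$$

We keep the completeness assumption of [4].

**(A)** Whenever $a_0=x_0$ and $F(a_{n+1})\preceq_CF(a_n)$ for all $n$, some $a\in X$ satisfies $F(a)\preceq_CF(a_n)$ for all $n$.

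Under (A), the set $E=\bigcap_n\Omega_n$ is nonempty. Our main result is the following.

**Theorem 2.** *Let $F$ be proper, $C$-convex and positively lower semicontinuous, and assume (A). Let $\{x_n\}$ be generated by* **ALG1**, *and let $\delta$ be its diameter. Then:*

*(i) $\delta\le2\,\mathrm d(x_0,E)$.*

*(ii) For every bounded linear operator $K$ from $X$ to a Hilbert space and every system of $N$ increments,*
$$\sum_{k=1}^N\|KD_k\|\le\delta\sqrt{2N-1}\;\kappa_N(K).\tag{4}$$

*(iii) The sequence converges weakly to a point of $E$. This point solves (VOP) if $\sum_n1/\alpha_n=\infty$.*

*Proof.* The proof has five steps. The first two follow [4], and the new argument is in Steps 3 and 4.

**Step 1: existence of the iterates.** The set $\Omega_n$ is nonempty, closed, convex and contained in $\operatorname{dom}(F)$. The composition of (3) with any $z\in C^+\setminus\{0\}$ is lower semicontinuous and strongly convex, because $\langle e_n,z\rangle>0$. It therefore has a minimizer on $\Omega_n$, which is an admissible $x_{n+1}$ by Theorem 1.

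**Step 2: distances to later iterates.** Suppose that $x_{n+1}$ comes from the iterative step. By Theorem 1 there is a unit vector $z_n\in C^+$ such that $x_{n+1}$ minimizes $\langle F(\cdot),z_n\rangle+\frac{\gamma_n}{2}\|\cdot-x_n\|^2$ on $\Omega_n$, where
$$\gamma_n=\alpha_n\langle e_n,z_n\rangle\in(0,\alpha_n].$$
This function is strongly convex with modulus $\gamma_n$. Hence, for all $x\in\Omega_n$,
$$\|x_{n+1}-x\|^2+\frac2{\gamma_n}\langle F(x_{n+1})-F(x),z_n\rangle\le\|x_n-x\|^2.\tag{5}$$
In particular,
$$\|x_{n+1}-x\|\le\|x_n-x\|\qquad\forall x\in\Omega_{n+1}.\tag{6}$$
This is also true, trivially, once the stopping rule has applied. Taking $x\in E$ in (6), we see that all iterates lie in the ball with center $x$ and radius $\|x_0-x\|$. This proves (i).

Define $g_m(n)=\|x_n-x_m\|^2$. Since $x_m\in\Omega_{n+1}$ for $m>n$, (6) shows that $\{x_n\}$ is self-contracted. Thus $g_m$ is nonincreasing on $\{0,\dots,m\}$, and
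$$\sum_{n=0}^{m-1}|g_m(n+1)-g_m(n)|\le\delta^2\qquad\forall m.\tag{7}$$
The next two steps use only (7).

**Step 3: the Gram matrix of a system of increments.** We claim that
$$\sum_{k=1}^N\sum_{l=1}^N|\langle D_k,D_l\rangle|\le(2N-1)\delta^2.\tag{8}$$
Put
$$A_k(m)=g_m(n_k)-g_m(m_k)=\|x_{n_k}\|^2-\|x_{m_k}\|^2+2\langle D_k,x_m\rangle.$$
Then
$$A_l(m_l)=\|D_l\|^2,\qquad A_k(m_l)-A_k(n_l)=2\langle D_k,D_l\rangle.$$
It follows that, for each $l$,
$$\|D_l\|^2+2\sum_{k<l}|\langle D_k,D_l\rangle|\le\sum_{k\le l}|A_k(m_l)|+\sum_{k<l}|A_k(n_l)|.\tag{9}$$
The ranges $[n_k,m_k]$ with $k\le l$ do not overlap and lie in $[0,m_l]$. By (7) with $m=m_l$, the first sum on the right of (9) is at most $\delta^2$. The ranges with $k<l$ lie in $[0,n_l]$, so the second sum is also at most $\delta^2$, and it is empty for $l=1$. Adding (9) over $l$ gives (8).

**Step 4: proof of (ii).** Discarding zero increments leaves the left side of (4) unchanged and does not increase the right side. We may therefore assume that all the numbers $r_k=\sum_l|\langle D_k,D_l\rangle|$ are positive. For $c\in\mathbb R^N$,
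$$\Big\|\sum_kc_kD_k\Big\|^2\le\sum_{k,l}|\langle D_k,D_l\rangle|\,\frac{c_k^2+c_l^2}{2}=\sum_kr_kc_k^2.$$
Hence the operator $Tc=\sum_kc_kr_k^{-1/2}D_k$, from $\mathbb R^N$ to $M=\operatorname{span}\{D_1,\dots,D_N\}$, has norm at most one. Consequently
$$\sum_k\frac{\|KD_k\|^2}{r_k}=\|KT\|_{HS}^2\le\|K|_M\|_{HS}^2\le\kappa_N(K)^2.$$
By the Cauchy–Schwarz inequality and (8),
$$\Big(\sum_k\|KD_k\|\Big)^2\le\kappa_N(K)^2\sum_kr_k\le(2N-1)\,\delta^2\,\kappa_N(K)^2.$$

**Step 5: weak convergence and optimality of the limit.** Let $v\in X$. If $\{\langle x_n,v\rangle\}$ were not a Cauchy sequence, then $J_\varepsilon(v)=\infty$ for some $\varepsilon>0$. By (4) we would have $N\varepsilon\le\delta\|v\|\sqrt{2N-1}$ for all $N$, which is impossible. Thus $v\mapsto\lim_n\langle x_n,v\rangle$ is a linear functional on $X$, bounded by (i), and $\{x_n\}$ converges weakly to some $\hat x$. Each $\Omega_n$ is weakly closed and contains a tail of the sequence, so $\hat x\in E$.

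Assume now that $\sum_n1/\alpha_n=\infty$. If the stopping rule applies, then $\hat x$ solves (VOP). Otherwise, suppose that $F(x)\prec_CF(\hat x)$ for some $x$. Then $x\in E$, and $C$ contains a ball of some radius $\rho>0$ around $F(\hat x)-F(x)$. Therefore
$$\langle F(x_{n+1})-F(x),z_n\rangle\ge\langle F(\hat x)-F(x),z_n\rangle\ge\rho\qquad\forall n.$$
Adding (5) over $n$ gives $2\rho\sum_n1/\alpha_n\le\|x_0-x\|^2$, a contradiction. □

We now spell out what (4) says about oscillations.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

*(i) If $K$ is a Hilbert–Schmidt operator, then for all $\varepsilon>0$, all $p>2$ and every system of increments,*
$$J_\varepsilon(K)\le\frac{2\delta^2\|K\|_{HS}^2}{\varepsilon^2},\qquad\sum_k\|KD_k\|^p\le\frac{2p}{p-2}\,\delta^p\|K\|_{HS}^p.\tag{10}$$
*In particular, $J_\varepsilon(v)\le2\delta^2/\varepsilon^2$ for every unit vector $v$, and $J_\varepsilon(\mathrm{Id})\le2d\delta^2/\varepsilon^2$ if $X=\mathbb R^d$.*

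*(ii) If $K$ is compact, then $J_\varepsilon(K)$ is smaller than the first $N\ge1$ with $2\delta^2\kappa_N(K)^2\le N\varepsilon^2$.*

*Proof.* If $J_\varepsilon(K)\ge N\ge1$, then (4) gives $N\varepsilon^2<2\delta^2\kappa_N(K)^2$. This proves (ii) and the first inequality in (10).

For the second one, arrange the numbers $\|KD_k\|$ as $t_1\ge t_2\ge\cdots$. The increments giving the $j$ largest of them form a system, so (4) yields
$$t_j\le\delta\|K\|_{HS}\frac{\sqrt{2j-1}}{j}\le\delta\|K\|_{HS}\min\{1,\sqrt{2/j}\}.$$
Finally,
$$\sum_j\min\{1,(2/j)^{p/2}\}\le2+\int_2^\infty(2/s)^{p/2}\,ds=\frac{2p}{p-2}.\qquad\square$$

## 4 The inexact proximal algorithm

Algorithm **ALG2** uses, in addition, unit vectors $z_n\in C^+$ and a tolerance $\sigma\ge0$. We also allow absolute errors $\tau_n\ge0$ with $\tau=\sum_n\tau_n<\infty$. Put
$$\gamma_n=\alpha_n\langle e_n,z_n\rangle,\qquad f_n=\langle F(\cdot),z_n\rangle+I_{\Omega_n},$$
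where $I_{\Omega_n}$ is the indicator function of $\Omega_n$. Recall that $u\in\partial_\varepsilon f(x)$ means that $f(x)$ is finite and $f(x')\ge f(x)+\langle u,x'-x\rangle-\varepsilon$ for all $x'$. The initialization and the stopping rule are as before.

**Iterative step:** Take any $x_{n+1}$ such that, for some $\varepsilon_n\ge0$,
$$\gamma_n(x_n-x_{n+1})\in\partial_{\varepsilon_n}f_n(x_{n+1}),\qquad\varepsilon_n\le\frac{\gamma_n}{2}\big(\sigma\|x_{n+1}-x_n\|^2+\tau_n\big).\tag{11}$$

The inexact method of [4] is the case $\sigma<1$, $\tau=0$.

**Theorem 3.** *Let $F$ be proper, $C$-convex and positively lower semicontinuous, and assume (A). Let $\{x_n\}$ be generated by* **ALG2** *with $\sigma\le1$, and let $\delta$ be its diameter. Then $\delta^2\le4(\mathrm d(x_0,E)^2+\tau)$. Moreover, parts (ii) and (iii) of Theorem 2 and Corollary 1 hold with $\sqrt{\delta^2+2\tau}$ in place of $\delta$.*

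*Proof.* **Step 1: existence of the iterates.** The minimizer of $f_n+\frac{\gamma_n}2\|\cdot-x_n\|^2$ satisfies (11) with $\varepsilon_n=0$.

**Step 2: distances to later iterates.** By (11), $x_{n+1}\in\Omega_n$, and for all $x\in\Omega_n$,
$$\langle F(x)-F(x_{n+1}),z_n\rangle\ge\gamma_n\langle x_n-x_{n+1},x-x_{n+1}\rangle-\varepsilon_n.$$
Writing the inner product in terms of squared distances, we get
$$\|x_{n+1}-x\|^2+\frac2{\gamma_n}\langle F(x_{n+1})-F(x),z_n\rangle\le\|x_n-x\|^2+(\sigma-1)\|x_{n+1}-x_n\|^2+\tau_n.\tag{12}$$
Since $\sigma\le1$, it follows that
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2+\tau_n\qquad\forall x\in\Omega_{n+1},$$
and this remains true after the stopping rule has applied. Taking $x\in E$ gives the bound on $\delta$.

Taking $x=x_m$ shows that the increases of $g_m$ on $\{0,\dots,m\}$ add up to at most $\tau$. Since $g_m(m)=0$, its decreases add up to at most $g_m(0)+\tau$. Thus (7) holds with $\delta^2+2\tau$ on the right.

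**Steps 3, 4 and 5: oscillation bounds and optimality.** Steps 3 and 4 of the proof of Theorem 2 depend only on (7), and Corollary 1 depends only on (4). In Step 5 we use (12) instead of (5), and the last inequality becomes $2\rho\sum_n1/\alpha_n\le\|x_0-x\|^2+\tau$. □

The range of $\sigma$ in Theorem 3 cannot be enlarged.

**Proposition 1.** *Let $\sigma>1$, $\tau=0$, $X=\ell^2$, $Y=\mathbb R$ and $C=[0,\infty)$. There are a convex Lipschitz function $f$ with a minimizer and a bounded sequence $\{\alpha_n\}$ for which* **ALG2** *can generate a bounded sequence that is not weakly convergent.*

*Proof.* Here $e_n=z_n=1$ and $\gamma_n=\alpha_n$. Let $q=\frac12\min\{\sigma-1,1\}$, $t=\sqrt q/2$ and $\alpha_n=q^n$. Take orthonormal vectors $v,b_0,b_1,\dots$ and define
$$x_n=b_n+(-1)^ntv,\qquad\ell_n(x)=\alpha_n\big(\langle x_n-x_{n+1},x\rangle-2t^2\big),\qquad f=\max\{0,\sup_n\ell_n\}.$$
The function $f$ is convex and Lipschitz, and it attains its minimum at the origin. Direct computation gives
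$$\ell_n(x_n)=\alpha_n,\qquad\ell_n(x_{n+1})=-(1+q)\alpha_n,\qquad\ell_n(x_m)\le0\quad(m\ne n).$$
Hence $f(x_n)=\alpha_n$. So $x_{n+1}\in\Omega_n$ and the stopping rule never applies. Since $\ell_n\le f\le f_n$, the inclusion in (11) holds with
$$\varepsilon_n=f(x_{n+1})-\ell_n(x_{n+1})=(1+2q)\alpha_n\le\sigma\alpha_n\le\sigma\frac{\alpha_n}2\|x_{n+1}-x_n\|^2.$$
Finally, $\langle x_n,v\rangle=(-1)^nt$ does not converge. □

## 5 Optimality of the bounds

In this section $Y=\mathbb R$, $C=[0,\infty)$, and $\{\alpha_n\}$ is any prescribed positive sequence with $\sum_n1/\alpha_n=\infty$, for instance a constant one. By a *scalar run* we mean a sequence generated by (1) for a convex Lipschitz function $f$ which has minimizers, none of which is a term of the sequence. A scalar run is generated by **ALG1** and satisfies all the assumptions of Theorem 2.

The proof of (4) used only self-contractedness. The next theorem shows that nothing was lost in this way. It is related to the theorem of Durand-Cartagena and Lemenant [10], who realize sufficiently smooth strongly self-contracted curves in $\mathbb R^d$ as reparametrized gradient flows of convex functions. We share with [10] the idea of traveling along the curve at a rapidly decreasing speed. Circular arcs which keep entering new dimensions appear in Hundal's example [13].

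**Theorem 4.** *Let $\{y_k\}$ be a self-contracted sequence with finite diameter $\delta_0$ in a Hilbert space $H$, and let $\eta>0$. There exist a scalar run $\{x_n\}$ in $H\oplus\ell^2$, with diameter at most $\sqrt{\delta_0^2+\eta^2}$, and indices $\nu_0<\nu_1<\cdots$ such that each $x_{\nu_k}-y_k$ is orthogonal to $H$ and has norm at most $\eta$.*

*Proof.* Let $u,w_0,w_1,\dots$ be an orthonormal basis of the summand $\ell^2$.

**Step 1: interpolation by semicircles.** For $\theta\in[0,\pi]$ put $\mu(\theta)=(1+\cos\theta)/2$ and
$$c_k(\theta)=\mu(\theta)y_k+(1-\mu(\theta))y_{k+1}+\tfrac12\|y_{k+1}-y_k\|\sin\theta\;w_k.$$
This is a semicircle, possibly degenerate, from $y_k$ to $y_{k+1}$. Since $\mu(1-\mu)=\frac14\sin^2\theta$, every $x\perp w_k$ satisfies
$$\|c_k(\theta)-x\|^2=\mu(\theta)\|y_k-x\|^2+(1-\mu(\theta))\|y_{k+1}-x\|^2.\tag{13}$$
Applying (13) twice, we see that the squared distance between points of two different semicircles is a convex combination of numbers $\|y_i-y_j\|^2$. Hence the union of the semicircles has diameter $\delta_0$.

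Let $c=c_k(\theta)$ and $c'=c_k(\theta')$ with $\theta<\theta'$, and let $x$ lie on $c_l$ with $l>k$. Apply (13) to $c_l$, with $y_k$ and then $y_{k+1}$ as the fixed point. By self-contractedness we obtain $\|y_{k+1}-x\|\le\|y_k-x\|$. Now (13) for $c_k$ gives $\|c'-x\|\le\|c-x\|$, that is,
$$\langle c'-c,x-c'\rangle\ge-\tfrac12\|c'-c\|^2.\tag{14}$$
If instead $x=c_k(\theta'')$ with $\theta''>\theta'$, then
$$\langle c'-c,x-c'\rangle\ge0,\tag{15}$$
because the two chords, unless they vanish, make the angle $(\theta''-\theta)/2\le\pi/2$.

**Step 2: a polygonal path.** Put $\eta_k=2^{-k-2}\eta$ and $h_k=2\sum_{j<k}\eta_j$. Choose integers $M_k>\pi^2\delta_0^2/(8\eta_k^2)$. The $k$-th group of vertices is
$$c_k\Big(\frac{i\pi}{M_k}\Big)+\Big(h_k+\frac{i\eta_k}{M_k}\Big)u,\qquad i=0,\dots,M_k.$$
List the groups one after the other as $a_0,a_1,\dots$, and put $d_j=a_{j+1}-a_j$. The $u$-coordinates increase strictly and stay in $[0,\eta]$. Hence $d_j\ne0$, and $\{a_j\}$ has diameter at most $\sqrt{\delta_0^2+\eta^2}$. We claim that
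$$\beta_j:=\inf_{m\ge j+2}\langle d_j,a_m-a_{j+1}\rangle>0\qquad\forall j.\tag{16}$$

Suppose first that $a_j$ and $a_{j+1}$ both belong to group $k$. If $a_m$ belongs to that group too, then by (15) the inner product in (16) is at least $(\eta_k/M_k)^2$. If $a_m$ belongs to a later group, its $u$-coordinate exceeds that of $a_{j+1}$ by at least $\eta_k$. The chords of group $k$ have length at most $\pi\delta_0/(2M_k)$, so by (14) the inner product is at least
$$\frac{\eta_k^2}{M_k}-\frac{\pi^2\delta_0^2}{8M_k^2}>0.$$
In the remaining case $a_j$ is the last vertex of group $k$. Then $d_j=\eta_ku$, and the inner product is at least $\eta_k\eta_{k+1}/M_{k+1}$. This proves (16).

**Step 3: the function.** Split the nonnegative integers into consecutive finite nonempty blocks $B_0,B_1,\dots$, and put
$$\Lambda_j=\sum_{n\in B_j}\frac1{\alpha_n},\qquad s_j=\frac{\|d_j\|}{\Lambda_j}.$$
Since $\sum_n1/\alpha_n=\infty$, we can choose the blocks successively, and so long that $\{s_j\}$ is nonincreasing and
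$$\frac{\|d_j\|^2}{\Lambda_j}\le2^{i-j}\frac{\beta_i}{\Lambda_i}\qquad\text{for all }i<j.$$
Then the numbers $\phi_j=\sum_{i\ge j}s_i\|d_i\|$ are finite and positive, tend to zero, and satisfy $\phi_{j+1}\le\beta_j/\Lambda_j$. Define
$$\ell_j(x)=\phi_{j+1}-\frac{\langle d_j,x-a_{j+1}\rangle}{\Lambda_j},\qquad f=\max\{0,\sup_j\ell_j\}.$$
We have $\ell_j(a_j)=\phi_j$ and $\ell_j(a_{j+1})=\phi_{j+1}$. For $m\ge j+2$, (16) gives $\ell_j(a_m)\le0$. For $m<j$,
$$\ell_j(a_m)\le\phi_j+s_j\|a_j-a_m\|\le\phi_j+\sum_{i=m}^{j-1}s_i\|d_i\|=\phi_m.$$
Therefore $f(a_m)=\phi_m$ for all $m$, and $f$ is finite, convex and Lipschitz with constant $s_0$. By weak lower semicontinuity, $f$ vanishes at any weak cluster point of $\{a_m\}$. So it attains its minimum value $0$.

**Step 4: the iterates.** The convex function $f$ majorizes $\ell_j$ and agrees with it at $a_j$ and $a_{j+1}$. Hence $f=\ell_j>0$ on the segment $[a_j,a_{j+1}]$, and $-d_j/\Lambda_j\in\partial f(x)$ at each point $x$ of this segment. Put
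$$x_0=a_0,\qquad x_{n+1}=x_n+\frac{d_j}{\alpha_n\Lambda_j}\quad(n\in B_j).$$
During block $B_j$ the iterates move along the segment from $a_j$ to $a_{j+1}$. Thus $\alpha_n(x_n-x_{n+1})\in\partial f(x_{n+1})$, which is equivalent to (1). The iterates lie in the convex hull of the vertices, so the bound on the diameter holds. Finally, take as $x_{\nu_k}$ the first vertex $y_k+h_ku$ of group $k$. □

**Corollary 2.** *Let $X=\ell^2$ and $0<\lambda<1$. In each statement, $\delta$ is the diameter of the run in question.*

*(i) There is a scalar run such that, for every $N$, some unit vector $v$ and some system of $N$ increments satisfy*
$$\sum_k|\langle D_k,v\rangle|\ge\lambda\,\delta\sqrt{2N-1}.$$
*For the same run, $\limsup_{\varepsilon\to0}\,\sup_{\|v\|=1}\varepsilon^2J_\varepsilon(v)\ge2\lambda^2\delta^2$.*

*(ii) For every bounded linear operator $K$ from $X$ to a Hilbert space and every $N$, some scalar run has a system of $N$ increments with*
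$$\sum_k\|KD_k\|\ge\lambda\,\delta\sqrt N\,\kappa_N(K).$$
*Thus (4) is optimal within a factor $\sqrt2$ for each individual operator.*

*(iii) There are a scalar run with $\delta^2\le21$ and a single unit vector $v$ such that $J_\varepsilon(v)\ge4/\varepsilon^2-2$ for all $\varepsilon>0$. Moreover, the supremum of $\sum_k|\langle D_k,v\rangle|^p$ over all systems of increments is infinite for $p=2$, and at least $8/(p-2)$ for $p>2$.*

*Proof.* (i) An orthonormal sequence $\{y_k\}$ is self-contracted, with $\delta_0=\sqrt2$. Apply Theorem 4 to it with $H=\ell^2$ and with $\eta$ so small that $\lambda\delta\le\sqrt2$. Let $D_k=x_{\nu_k}-x_{\nu_{k-1}}$ for $1\le k\le N$. The vector
$$w=\sum_{k=1}^N(-1)^k(y_k-y_{k-1})$$
has $\|w\|^2=2(2N-1)$. For $v=w/\|w\|$ we get $\sum_k|\langle D_k,v\rangle|\ge\|w\|$, which is the first assertion. For $v=(N+1)^{-1/2}\sum_{k=0}^N(-1)^ky_k$, all the numbers $|\langle D_k,v\rangle|$ equal $\varepsilon=2/\sqrt{N+1}$. Since $N\varepsilon^2\to4\ge2\lambda^2\delta^2$, the second assertion follows.

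(ii) We may assume that $K\neq0$. Choose an $N$-dimensional subspace $M$ with $\|K|_M\|_{HS}>\lambda\kappa_N(K)$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. So $M$ has an orthonormal basis $b_1,\dots,b_N$ with $\|Kb_k\|=\|K|_M\|_{HS}/\sqrt N$ for all $k$. Take orthonormal $b'_1,\dots,b'_N\in M^\perp$ and put
$$y_{2k-2}=\frac{b_k'-b_k}{\sqrt2},\qquad y_{2k-1}=\frac{b_k'+b_k}{\sqrt2}.$$
Extend these vectors to an orthonormal sequence whose closed span $H$ has infinite codimension, and apply Theorem 4, identifying $H^\perp$ with $\ell^2$. The increments $D_k=x_{\nu_{2k-1}}-x_{\nu_{2k-2}}$ satisfy
$$\sum_k\|KD_k\|\ge\sqrt{2N}\,\|K|_M\|_{HS}-2N\eta\|K\|,$$
while $\delta\le\sqrt{2+\eta^2}$. It suffices to take $\eta$ small.

(iii) Let $v,b_1,b_2,\dots$ be an orthonormal basis of $H=\ell^2$, and put
$$y_k=\frac{(-1)^kv+3(b_1+\dots+b_k)}{\sqrt k}\qquad(k\ge1).$$
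Then $\|y_k\|^2=9+1/k$ is decreasing. For $k\le m$,
$$\langle y_k,y_m\rangle=\frac{9k+(-1)^{k+m}}{\sqrt{km}}>0.$$
This quantity increases with $k$, because
$$k(9k+8)^2-(k+1)(9k+1)^2=45k^2+45k-1>0.$$
Hence $\{y_k\}$ is self-contracted and $\delta_0^2\le20$. Theorem 4 with $\eta=1$ gives a scalar run with $\langle x_{\nu_k},v\rangle=(-1)^k/\sqrt k$. Therefore
$$|\langle x_{\nu_k}-x_{\nu_{k-1}},v\rangle|\ge\frac2{\sqrt k}\qquad(k\ge2).$$
The right side is at least $\varepsilon$ whenever $2\le k\le4/\varepsilon^2$, which gives the bound on $J_\varepsilon(v)$. The series $\sum_{k\ge2}(2/\sqrt k)^p$ diverges for $p=2$. For $p>2$ its sum is at least $2^p\int_2^\infty s^{-p/2}ds\ge8/(p-2)$. □

## 6 Final remarks

**Remark 1.** For **ALG1**, inequality (4) needs less than we have assumed. A point of $\Omega_{n+1}$ closer to $x_n$ than $x_{n+1}$ would give a strictly smaller value of (3). Hence $x_{n+1}$ is always a nearest point to $x_n$ in $\Omega_{n+1}$, and (6) holds as soon as this set is convex. So (4) is valid for quasiconvex objectives, whenever the iterates exist. Assumption (A) serves only to make $\delta$ finite. Without it, (4) holds with $\delta$ replaced by the diameter of $\{x_0,\dots,x_{m_N}\}$.

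**Remark 2.** Fejér monotonicity with respect to the solution set, on which the usual convergence proofs rest, does not yield any bound on oscillations in terms of $\delta$ and $\varepsilon$. In fact, no such bound holds for the proximal method for general maximal monotone operators. Identify $\mathbb R^2$ with $\mathbb C$, and take the operator $x\mapsto i\theta x$ with $\theta>0$, $\alpha_n=1$ and $x_0=1$. Then $x_n=(1+i\theta)^{-n}$ and $\delta\le2$. For $n\le\theta^{-2}$ we have $|x_n|\ge e^{-1/2}$, and during these iterations the argument turns through an angle of order $1/\theta$. The number of $1$-oscillations of the real part is thus unbounded as $\theta\to0$.

**Remark 3.** Our estimates count oscillations and do not say when they occur. They become a priori bounds whenever $\delta$ can be estimated in advance. For example, $\delta\le\operatorname{diam}\Omega_0$, and for (1) we have $\delta\le2\,\mathrm d(x_0,\operatorname{argmin}f)$. The optimality statements of Section 5 concern infinite-dimensional $X$. In a fixed dimension $d$, the length bounds of [8] give $J_\varepsilon(\mathrm{Id})=O(1/\varepsilon)$ for self-contracted sequences. This is better than (10) for very small $\varepsilon$, but the constant obtained there grows much faster with $d$.

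## References

[1] Apolinário, H.C.F., Papa Quiroz, E.A., Oliveira, P.R. A scalarization proximal point method for quasiconvex multiobjective minimization. *Journal of Global Optimization* **64** (2016) 79-96.

[2] Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R. A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024).

[3] Bento, G.C., Ferreira, O.P., Pereira, Y.R.L. Proximal point method for vector optimization on Hadamard manifolds. *Operations Research Letters* **46** (2018) 13-18.

[4] Bonnel, H., Iusem, A.N., Svaiter, B.F. Proximal methods in vector optimization. *SIAM Journal on Optimization* **15** (2005) 953-970. (We follow the preprint of June 12, 2003.)

[5] Brézis, H., Lions, P.-L. Produits infinis de résolvantes. *Israel Journal of Mathematics* **29** (1978) 329-345.

[6] Ceng, L.C., Mordukhovich, B.S., Yao, J.C. Hybrid approximate proximal method with auxiliary variational inequality for vector optimization. *Journal of Optimization Theory and Applications* **146** (2010) 267-303.

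[7] Ceng, L.C., Yao, J.C. Approximate proximal methods in vector optimization. *European Journal of Operational Research* **183** (2007) 1-19.

[8] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis* **25** (2015) 1211-1239.

[9] Daniilidis, A., Ley, O., Sabourau, S. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées* **94** (2010) 183-199.

[10] Durand-Cartagena, E., Lemenant, A. Self-contracted curves are gradient flows of convex functions. *Proceedings of the American Mathematical Society* **147** (2019) 2517-2531.

[11] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403-419.

[12] Gupta, C., Balakrishnan, S., Ramdas, A. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research* **22** (2021).

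[13] Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Analysis* **57** (2004) 35-61.

[14] Jones, R.L., Kaufman, R., Rosenblatt, J.M., Wierdl, M. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems* **18** (1998) 889-935.

[15] Kohlenbach, U., Leuştean, L., Nicolae, A. Quantitative results on Fejér monotone sequences. *Communications in Contemporary Mathematics* **20** (2018) 1750015.

[16] Lépingle, D. La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **36** (1976) 295-316.

[17] Luc, D.T. *Theory of Vector Optimization*. Lecture Notes in Economics and Mathematical Systems **319**, Springer (1989).

[18] Manselli, P., Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata* **38** (1991) 211-227.

[19] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle* **4** (1970) 154-158. (The origin of iteration (1).)

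[20] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[21] Tanabe, H., Fukuda, E.H., Yamashita, N. Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters* **17** (2023) 333-350.
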